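# Threshold Bandits over Sums of Independent Components: Distribution-Free Minimax Regret, With and Without Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Threshold Bandits whose arms are subsets of $d$ independent components, such as routes in a network. An arm pays off when the total of its components reaches the current threshold, and individual components are never observed. The components may have arbitrary distributions on the real line. When the total is always observed, we prove that the minimax regret, in the worst case over arm families, is

$$\Theta\left(T\min\left\{1,\sqrt{\frac{\log(2+d/\log T)}{\log T}}\right\}\right)\qquad\text{for } 2\le T\le 2^{d/2-3}.$$

The upper bound comes from learning the survival functions of all arms to accuracy $\varepsilon$ with $(2+\varepsilon^2d)^{O(1/\varepsilon^2)}$ pulls, by an algorithm that is not computationally efficient. When the total is observed only if it misses the threshold, the minimax regret is linear up to a horizon exponential in $d$, even if the threshold never changes.

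## 1 Introduction

In a *Multi-armed Bandit* problem, a learner repeatedly chooses an action and learns only about the action chosen. Abernethy, Amin and Zhu (2016) introduced the *Threshold Bandit*, where each round brings a threshold $c^t$ and the chosen arm pays one unit if its sample is at least $c^t$. The best arm now changes from round to round. Even so, they showed that the problem is essentially as easy as the classical one when samples are observed. The reason is the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality: a whole distribution function can be learned as quickly as one mean, whatever the distribution.

Their first motivating example is choosing a route for a package with a deadline. Their bounds grow with the number of arms, however, and a network with $d$ edges can have exponentially many routes. For expected travel time this obstacle is well understood: end-to-end observations give sublinear regret with polynomial dependence on $d$ (Awerbuch and Kleinberg, 2004; Cesa-Bianchi and Lugosi, 2012). We ask what remains of the distribution-free DKW guarantee when the goal is to meet deadlines.

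Earlier work on nonlinear objectives uses other feedback or other assumptions. If every chosen component is observed, Chen et al. (2016) obtain $O(d\sqrt{T\log T})$ regret for any bounded monotone reward, including a fixed threshold. Recent work on reliable shortest paths (arXiv:2612.46123) also uses edge observations. With aggregate feedback, Chen, Han and Wang (2021) prove hidden-subset lower bounds, but their adversary makes the components dependent. In network tomography, Chen, Cao and Bu (2007) prove identifiability from multicast probes when characteristic functions are analytic or have no zeros.

In our setting an arm is a set of independent components, and its sample is their sum. Two applications illustrate it.

1. **Routing with Deadlines:** Components are edges, their values are negated delays, and only the arrival time is recorded.
2. **Pooled Supply:** A firm orders from a set of suppliers with random yields. It needs the combined delivery to cover demand and measures only that total.

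Two features make the problem difficult.

1. Predicting an untried arm from tried ones requires deconvolution, and characteristic functions can vanish on whole intervals.
2. We assume no bounded range, moments, density or lattice. A threshold can therefore detect structure at arbitrarily many scales.

We prove three results. First, we show that multiplication by smooth functions of characteristic functions is stable in Kolmogorov distance (Theorem 1). Second, we use this to determine the worst-case regret under uncensored feedback, up to an absolute constant, for $2\le T\le 2^{d/2-3}$ (Theorems 2–4). In particular, at any fixed accuracy, polynomially many pulls determine the payoff of every arm at every threshold. We know of no earlier guarantee of this kind for arbitrary independent components. It concerns the number of pulls, not running time. Third, we show that censoring destroys this guarantee: regret is at least $T/32$ whenever $d\ge16\log(4T)+9$ (Theorem 5). This holds for a constant threshold, although non-increasing thresholds make censoring nearly free for unrelated arms (Abernethy et al., 2016, Theorem 4).

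## 2 A New Perspective on Deconvolution

We begin with a tool that does not involve bandits. Logarithms are natural unless marked, and $C$ denotes an absolute constant that may change between occurrences. For a finite complex measure $\sigma$ on $\mathbb R$, write

$$\hat\sigma(\theta)=\int e^{i\theta x}\,d\sigma(x),\qquad \|\sigma\|=\sup_I|\sigma(I)|,$$

where $I$ ranges over all intervals, including points and half-lines. For a difference of probability measures, this norm lies between the Kolmogorov distance and twice that distance. Call $\rho$ **$\delta$-small** if it is a difference of two probability measures and $\|\rho\|\le\delta\le1$. Convolution with a probability measure preserves this property.

We want to multiply $\hat\rho$ by a smooth function of characteristic functions without losing smallness. Direct Fourier inversion pays for every dyadic frequency band, and there are infinitely many. Total variation estimates also fail, since such a multiplier need not be the transform of a finite measure (Helson et al., 1959). The way forward is that a multiplier built from $n$ real numbers sees only $O(n\log n)$ bands.

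**Lemma 1.** *Let $P(\xi)=\sum_{k\in\{-1,0,1\}^n}p_ke^{ik\cdot\xi}$ satisfy $|P|\le1$ on $\mathbb R^n$. Given $x\in\mathbb R^n$, let $\tau$ be the sum of the point masses $p_k$ at $k\cdot x$. Every $\delta$-small $\rho$ satisfies*

$$\|\rho*\tau\|\le Cn\log(2n)\sqrt\delta .$$

*Proof.* We first replace $x$ by an integer vector, a standard step (cf. Frank and Tardos, 1987). Consider the polyhedron in $y\in\mathbb R^n$ defined, for $k\in\{-2,\dots,2\}^n$, by $k\cdot y\ge1$ when $k\cdot x>0$ and by $k\cdot y=0$ when $k\cdot x=0$. It contains a multiple of $x$ and contains no line, so it has a vertex. By Cramer's rule, a positive multiple $x'$ of that vertex has integer entries of size at most $(2n)^n$.

For $k\in\{-1,0,1\}^n$, the numbers $k\cdot x'$ are ordered exactly as the numbers $k\cdot x$, ties included. Put $M=\|x'\|_1$ and extend $k\cdot x'\mapsto k\cdot x$ to a non-decreasing map $\omega:\{-M,\dots,M\}\to\mathbb R$.

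Fix an interval $I$. Let $f(m)=\rho(I-\omega(m))$ for $|m|\le M$, and $f(m)=0$ at other integers. With $\check f(\theta)=\sum_mf(m)e^{-i\theta m}$,

$$|(\rho*\tau)(I)|=\Big|\sum_kp_kf(k\cdot x')\Big|=\Big|\frac1{2\pi}\int_{-\pi}^{\pi}P(\theta x')\check f(\theta)\,d\theta\Big|\le\frac1{2\pi}\int_{-\pi}^{\pi}|\check f|. \tag{1}$$

The function $y\mapsto\rho(I-y)$ has total variation at most 4. Hence $f$ has total variation at most 6, and $|f|\le\delta$. It follows that

$$\sum_m|f(m+2^l)-f(m)|^2\le12\delta\,2^l .$$

The band $\pi/2\le2^l|\theta|\le\pi$ has normalized measure $2^{-l-1}$, and on it $|e^{i2^l\theta}-1|\ge\sqrt2$. By Parseval and Cauchy–Schwarz, it contributes at most $\sqrt{3\delta}$ to (1). Apply this for $0\le l<l_0=\lceil\log_2(2M+1)\rceil$. The remaining frequencies contribute at most $2^{-l_0}(2M+1)\delta\le\delta$. Finally, $l_0\le Cn\log(2n)$. $\square$

To pass to smooth functions, we write them as expectations over random samples, with rapidly decreasing weight on large samples. This representation comes from work on Bernoulli factories (Nacu and Peres, 2005; Holtz et al., 2011). We combine it with the extrapolated Bernstein polynomials of Butzer (1953).

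**Theorem 1.** *Let $u=(u_1,\dots,u_s)$, where each $u_i$ is the real or imaginary part of a characteristic function. Let $G_1,\dots,G_N:[-1,1]^s\to\mathbb C$ have continuous partial derivatives of orders $0$ through $3$, all bounded by $\Gamma$. Let $\rho_1,\dots,\rho_N$ be $\delta$-small. If a finite signed measure $\sigma$ satisfies*

$$\hat\sigma(\theta)=\sum_{j=1}^NG_j(u(\theta))\,\hat\rho_j(\theta)\quad\text{for all }\theta\in\mathbb R,$$

*then $\|\sigma\|\le CNs^5\,\Gamma\sqrt\delta$.*

*Proof.* For $v\in[-1,1]^s$, let $\mathbb E_v$ refer to an array of independent signs whose $i$th row has mean $v_i$. Let $W$ be a function of the first $n$ columns. Its multilinear extension is bounded by $\max|W|$ on $[-1,1]^{sn}$.

In this extension, replace entry $(i,l)$ by $\cos\xi_{il}$ if $u_i$ is a real part, and by $\sin\xi_{il}$ otherwise. The result is a trigonometric polynomial of the form in Lemma 1, bounded by $\max|W|$. Now set $\xi_{il}=\theta X_{il}$, where the $X_{il}$ are independent and $X_{il}$ has the distribution defining $u_i$. Averaging over the $X_{il}$ and using multilinearity gives a finite measure $\tau_W$ with

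$$\hat\tau_W(\theta)=\mathbb E_{u(\theta)}W,\qquad\|\rho*\tau_W\|\le C\max|W|\cdot sn\log(2sn)\sqrt\delta \tag{2}$$

for every $\delta$-small $\rho$.

Fix $G=G_j$. Let $S_n$ be the average of the first $n$ columns, and put

$$R_n(v)=\mathbb E_v[2G(S_{2n})-G(S_n)].$$

Since $G$ is Lipschitz, $R_n\to G$ uniformly. Also $R_{2n}(v)-R_n(v)=\mathbb E_vW_n$, where

$$W_n=\mathbb E\big[2G(S_{4n})-3G(S_{2n})+G(S_n)\mid S_{4n}\big].$$

Given $S_{4n}=y$, the rows are independent and uniformly permuted, so $W_n$ does not depend on $v$. The $i$th coordinates of $S_{2n}-y$ and $S_n-y$ are conditionally centered, with respective variances

$$\frac{1-y_i^2}{4n-1}\qquad\text{and}\qquad\frac{3(1-y_i^2)}{4n-1}.$$

When we expand $G$ around $y$, the terms of orders zero, one and two in $W_n$ therefore vanish. The third absolute moments of these coordinates are at most $Cn^{-3/2}$, by the inequality of Hoeffding (1963) for sampling without replacement. Thus

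$$\max|W_n|\le C\Gamma s^3n^{-3/2}.$$

Apply (2) to $2G(S_2)-G(S_1)$ and to $W_1,W_2,W_4,\dots,W_{2^{l-1}}$, and add the resulting measures. The sum $\tau_{j,l}$ has transform $R_{2^l}(u(\theta))$, and

$$\|\rho_j*\tau_{j,l}\|\le C\Gamma s^4\sqrt\delta\sum_{n=1,2,4,\dots}n^{-1/2}\log(8sn)\le C\Gamma s^5\sqrt\delta .$$

The transforms of $\sigma_l=\sum_j\rho_j*\tau_{j,l}$ converge uniformly to $\hat\sigma$. Hence $\int g\,d\sigma_l\to\int g\,d\sigma$ for every smooth, compactly supported $g$. If $g$ is also unimodal with values in $[0,1]$, its superlevel sets are intervals, so $|\int g\,d\sigma_l|\le\|\sigma_l\|$. Every interval indicator is a pointwise limit of such functions. Dominated convergence finishes the proof. $\square$

## 3 The Network Threshold Bandits Model

The learner knows $T$ and a nonempty family $\mathcal A$ of subsets of $[d]$, called arms. An *instance* $\mu=(\mu_1,\dots,\mu_d)$ consists of $d$ unknown probability distributions on $\mathbb R$. Let $\mu_A$ be the convolution of the $\mu_e$ with $e\in A$, and let $F_A(c)=\mu_A([c,\infty))$.

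On round $t$ the learner sees a threshold $c^t\in\mathbb R$, which may depend on the past, and chooses $A^t\in\mathcal A$. Fresh independent values $X_e^t\sim\mu_e$ are drawn. The reward is $\mathbb I[X^t\ge c^t]$, where $X^t=\sum_{e\in A^t}X_e^t$. We use the two feedback models of Abernethy et al. (2016).

1. **Uncensored Feedback:** The learner sees the total $X^t$.
2. **Censored Feedback:** The learner sees $X^t$ if $X^t<c^t$, and a null symbol otherwise.

Regret is measured against the best arm for each threshold:

$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\Big(\max_{A\in\mathcal A}F_A(c^t)-F_{A^t}(c^t)\Big).$$

Singleton arms recover the original model. Our upper bounds hold for every $\mathcal A$. Our lower bounds use *chains*, in which a route passes through a sequence of stages and chooses one parallel edge in each. For $T\ge2$, define

$$\gamma(d,T)=\min\left\{1,\sqrt{\frac{\log(2+d/\log T)}{\log T}}\right\}.$$

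## 4 DKWVS: A DKW-based Version Space Algorithm

This section treats uncensored feedback. For $w\ge0$, let $Q(\mu_A;w)=\sup_x\mu_A([x,x+w])$. If $\tilde X_e$ is the difference of two independent draws from $\mu_e$, put

$$s_e^\mu(w)=\mathbb E\min\{1,\tilde X_e^2/w^2\}\quad(w>0),\qquad s_e^\mu(0)=\Pr(\tilde X_e\ne0).$$

We use two published inequalities.

**Lemma 2.** *(a) (Dvoretzky et al., 1956; Massart, 1990.) The empirical distribution of $n$ independent draws is at $\|\cdot\|$-distance more than $\eta$ from the true distribution with probability at most $2e^{-n\eta^2/2}$.*

*(b) (Esseen, 1968; Petrov, 1975, Chapter III.) There is an absolute constant $C_0\ge1$ such that*

$$Q(\mu_A;w)^2\sum_{e\in A}s_e^\mu(w)\le C_0.$$

Part (b) is usually stated for $w>0$. The case $w=0$ follows by letting $w\downarrow0$.

Call an instance *$q$-point* if each component is uniform on a list of $q$ reals, with repeats allowed. Take the quantiles of each $\mu_e$ at levels $(i-\frac12)/q$, and replace the components one at a time. This gives a $q$-point instance $\bar\mu$ with

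$$\|\bar\mu_A-\mu_A\|\le d/q\quad\text{for all }A\subseteq[d]. \tag{3}$$

Fix $0<\varepsilon\le1/3$ and a sufficiently large absolute constant $C_1$. Set

$$h=\lceil720C_0/\varepsilon^2\rceil,\quad B=\sum_{i\le h+1}\binom di,\quad N=4B^2,\quad L=8\big(d\lceil d/\varepsilon\rceil\big)^2,\quad\delta=(Ne^h)^{-C_1}.$$

Note that $e^h\ge1/\varepsilon$, so $\delta\le\varepsilon$. The next three lemmas are proved in the appendix.

**Lemma 3.** *For each $w>0$ there is a probability measure $\kappa_w$ whose transform vanishes for $|\theta|>12/w$, such that all distributions $\lambda,\lambda'$ satisfy*

$$\|\lambda-\lambda'\|\le4\|(\lambda-\lambda')*\kappa_w\|+4Q(\lambda;w).$$

**Lemma 4.** *Any $4p^2$ vectors in $\{-1,0,1\}^p$ satisfy a nontrivial linear relation with coefficients in $\{-1,0,1\}$.*

**Lemma 5.** *For any instance $\mu$, one can assign a scale $w(A)\ge0$ to every arm, using at most $L$ distinct values, so that $Q(\mu_A;2w(A))\ge2\varepsilon$ and, whenever $w(A)>0$, also $Q(\mu_A;w(A))\le4\varepsilon$.*

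### 4.1 Bounding the Number of Surprises

The central step says that every long sequence of arms contains one whose distribution is determined by its predecessors. This is a bound on a form of eluder dimension (Russo and Van Roy, 2013). The proof uses a polynomial argument of the kind familiar from restricted intersection theorems (Frankl and Wilson, 1981).

**Lemma 6.** *For any instance $\mu$ and any arms $A_1,\dots,A_{NL}$, there is an index $k$ with the following property. Every instance $\nu$ satisfying $\|\nu_{A_j}-\mu_{A_j}\|\le\delta$ for all $j<k$ also satisfies $\|\nu_{A_k}-\mu_{A_k}\|\le20\varepsilon$.*

*Proof.* **Step 1: a relation among the arms.** By Lemma 5, some $N$ of the arms share a scale $w$. Discard the others and keep the order. Identify arms with their indicator vectors. Apply Lemma 4 to the vectors listing their $B$ multilinear monomials of degree at most $h+1$, and let $k$ be the last index in the relation. Then there are $a_j\in\{-1,0,1\}$ such that

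$$f(A_k)=\sum_{j<k}a_jf(A_j)\quad\text{for every polynomial }f\text{ of degree at most }h+1. \tag{4}$$

**Step 2: matching the heavy components.** Fix $\nu$ as in the statement, and put $t_e=288\big(s_e^\mu(2w)+s_e^\nu(2w)\big)$. For $j<k$ we have $Q(\mu_{A_j};2w)\ge2\varepsilon$, and hence $Q(\nu_{A_j};2w)\ge\varepsilon$. Lemma 2(b) gives

$$\sum_{e\in A_j}t_e\le360C_0/\varepsilon^2\le h/2. \tag{5}$$

Let $E=\{e:t_e>1/2\}$ be the set of *heavy* components. By (5), $|A_j\cap E|\le h$ for $j<k$. The set $H=A_k\cap E$ also has at most $h$ elements, since otherwise a monomial in $h+1$ of them would violate (4).

On sets $A$ with at most $h$ heavy components, the polynomial

$$f_H(A)=\prod_{e\in H}\mathbb I[e\in A]\prod_{i=1}^{h-|H|}\Big(1-\frac{|A\cap(E\setminus H)|}{i}\Big)$$

equals $\mathbb I[A\cap E=H]$. Its degree is at most $h$. Let $J=\{j<k:a_j\ne0,\ A_j\cap E=H\}$. Applying (4) to $f_H$, and to $f_H(A)\mathbb I[e\in A]$ for each $e$, yields

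$$\sum_{j\in J}a_j=1,\qquad\sum_{j\in J}a_j\mathbf 1_{A_j\setminus H}=\mathbf 1_{A_k\setminus H}. \tag{6}$$

**Step 3: an identity for the errors.** Work on the band $\Theta=\{\theta:|\theta|w\le12\}$, which is all of $\mathbb R$ if $w=0$. On this band,

$$1-|\hat\mu_e(\theta)|^2=\mathbb E(1-\cos\theta\tilde X_e)\le288\,s_e^\mu(2w)\le t_e,$$

and the same holds for $\nu$. Thus $|\hat\mu_e|,|\hat\nu_e|\ge e^{-t_e}$ for $e\notin E$. For $j\in J\cup\{k\}$ write

$$\alpha_j=\hat\mu_{A_j\setminus H},\qquad\beta_j=\hat\nu_{A_j\setminus H},\qquad\Delta_j=\hat\mu_{A_j}-\hat\nu_{A_j}=\hat\mu_H\alpha_j-\hat\nu_H\beta_j .$$

By (5) and (6), on $\Theta$ we have

$$|\alpha_j|,|\beta_j|\ge e^{-h/2}\ \ (j\in J),\qquad\alpha_k=\prod_{j\in J}\alpha_j^{a_j},\qquad\beta_k=\prod_{j\in J}\beta_j^{a_j}. \tag{7}$$

The factors $\hat\mu_H$ and $\hat\nu_H$ may vanish, so we will never divide by them. Fix any index $o\in J$ and define

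$$y_j=\Big(\frac{\alpha_o\beta_j}{\alpha_j\beta_o}\Big)^{a_j},\qquad U=\frac{\alpha_o\beta_k}{\beta_o}-\alpha_k,\qquad v=\frac{\hat\nu_H\beta_o}{\alpha_o}.$$

Equations (6) and (7) give $U=\alpha_k\big(\prod_{j\in J}y_j-1\big)$. Direct substitution gives

$$\Delta_k=\frac{\alpha_k}{\alpha_o}\Delta_o-vU,\qquad v(y_j-1)=b_j\Big(\frac{\Delta_o}{\alpha_o}-\frac{\Delta_j}{\alpha_j}\Big), \tag{8}$$

where $b_j=1$ if $a_j=1$ and $b_j=-y_j$ if $a_j=-1$.

Telescoping the product in $U$ would produce exponentially large coefficients, so we damp them. Let $S=\sum_{j\in J}|y_j-1|^2$ and

$$g_j=U\,\overline{(y_j-1)}\int_0^Ne^{-zS}\,dz+\alpha_k\,e^{-NS}\prod_{i\in J,\ i<j}y_i .$$

Then

$$\sum_{j\in J}g_j(y_j-1)=U(1-e^{-NS})+e^{-NS}U=U.$$

Combining this with (8), we obtain

$$\Delta_k=\frac{\alpha_k}{\alpha_o}\Delta_o-\sum_{j\in J}g_jb_j\Big(\frac{\Delta_o}{\alpha_o}-\frac{\Delta_j}{\alpha_j}\Big)=:\sum_{j\in J}G_j\Delta_j\qquad\text{on }\Theta. \tag{9}$$

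**Step 4: the coefficients are smooth.** Regard the $G_j$ as functions of the $s\le4N$ real and imaginary parts of the $\alpha_i,\beta_i$, for $i\in J\cup\{k\}$. To extend them to $[-1,1]^s$, fix a smooth $\iota:\mathbb C\to\mathbb C$ with $\iota(z)=1/z$ for $|z|\ge1$. Replace each reciprocal $1/z$, where $z$ is $\alpha_i$ or $\beta_i$ with $i\in J$, by $e^{h/2}\iota(e^{h/2}z)$. By (7), this changes nothing on $\Theta$.

Call a function *tame* if its partial derivatives of orders $0$ through $3$ are at most $(Ne^h)^C$. Sums of $O(N)$ tame functions, and products of boundedly many, are tame with a larger absolute $C$. The modified reciprocals are tame. Hence so are $y_j$, $b_j$, $U$ and $S$. Since $S\ge0$, so is $\int_0^Ne^{-zS}dz$.

It remains to check the damped product. For every $J'\subseteq J$,

$$e^{-NS}\prod_{i\in J'}|y_i|\le\exp\Big(-NS+\sum_{i\in J}|y_i-1|\Big)\le\exp\big(-NS+\sqrt{NS}\big)\le e^{1/4}.$$

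A derivative of order at most three of the damped product is a sum of $O(N^3)$ terms. Each term is a damped subproduct, bounded as above, times at most three derivatives of the $y_i$ or of $NS$. So the damped product is tame, and therefore every $G_j$ is tame.

**Step 5: returning to distributions.** Let $\kappa=\kappa_w$ if $w>0$, and let $\kappa$ be the unit mass at zero if $w=0$. After multiplication by $\hat\kappa$, identity (9) holds on all of $\mathbb R$. Each $(\mu_{A_j}-\nu_{A_j})*\kappa$ with $j\in J$ is $\delta$-small. Theorem 1 gives

$$\|(\mu_{A_k}-\nu_{A_k})*\kappa\|\le(Ne^h)^C\sqrt\delta\le\varepsilon,$$

provided $C_1\ge2C+2$. This $C$ does not depend on $C_1$. If $w=0$ we are done. Otherwise Lemmas 3 and 5 give $\|\mu_{A_k}-\nu_{A_k}\|\le4\varepsilon+16\varepsilon$. $\square$

Lemma 6 suggests a simple algorithm: keep probing an arm on which plausible instances disagree.

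---

**Algorithm 1** DKWVS$(\varepsilon)$

---

1. Let $\mathcal V$ be the set of all $\lceil4d/\delta\rceil$-point instances, and let $n=\lceil32\delta^{-2}\log(2NL/\varepsilon)\rceil$.
2. **While** fewer than $NL$ probes have been made, and some $A\in\mathcal A$ and $\nu,\nu'\in\mathcal V$ have $\|\nu_A-\nu'_A\|>40\varepsilon$:
   - *Probe* $A$: pull it $n$ times, and let $\lambda$ be the empirical distribution of the totals.
   - Remove from $\mathcal V$ every $\nu$ with $\|\nu_A-\lambda\|>\delta/2$.
3. Output any $\nu\in\mathcal V$, or an arbitrary instance if $\mathcal V$ is empty.
4. On each later round, play an arm maximizing $\nu_A([c^t,\infty))$.

---

Every test is a Boolean combination of linear inequalities in the atoms and observations. The algorithm can therefore be run in finite, though exponential, time using linear programming.

**Theorem 2.** *Let $0<\eta\le1$. For every arm family and every instance, with uncensored feedback, DKWVS$(\eta/41)$ outputs $\nu$ after at most $(2+\eta^2d)^{C/\eta^2}$ pulls. With probability at least $1-\eta$,*

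$$\|\nu_A-\mu_A\|\le\eta\quad\text{for all }A\in\mathcal A.$$

*Proof.* Put $\varepsilon=\eta/41$. By Lemma 2(a) and a union bound, with probability at least $1-\varepsilon$ every probe has $\|\lambda-\mu_A\|\le\delta/4$. Assume this event. The instance $\bar\mu$ of (3) is then never removed. Moreover, every member of $\mathcal V$ is within $\delta$ of $\mu$ on all arms probed so far.

At each new probe, one of $\nu,\nu'$ is more than $20\varepsilon$ from $\mu$ on the new arm. By Lemma 6 this cannot happen $NL$ times. The loop therefore ends because all members of $\mathcal V$ agree to within $40\varepsilon$ on every arm. Comparing the output with $\bar\mu$ bounds its error by $40\varepsilon+\delta/4\le\eta$.

Since $d\le B$ and $1/\varepsilon\le e^h$, the number of pulls is at most $NLn\le(Be^h)^C$. With $r=h+1$, we have $B\le\binom{d+r}{r}\le(e(1+d/r))^r$. The claimed bound follows from $\eta^{-2}\le r\le C\eta^{-2}$. $\square$

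**Theorem 3.** *Let $T\ge2$. With uncensored feedback, DKWVS with a parameter depending only on $d$ and $T$ has $\mathrm{Regret}_T\le CT\gamma(d,T)$ for every arm family, instance and threshold sequence.*

*Proof.* Write $\gamma=\gamma(d,T)$ and $D=2+d/\log T$. Put $\eta=b\gamma$ for a large absolute constant $b\ge2$. If $\eta\ge1$, the trivial bound $T$ suffices. Otherwise $\eta^2=b^2\log D/\log T$, so

$$2+\eta^2d\le b^2D^2\le D^{2+2\log_2b}.$$

By Theorem 2, exploration lasts at most $T^{C(2+2\log_2b)/b^2}$ rounds, which is at most $\sqrt T$ for large $b$. On the event of that theorem, every later round has regret at most $2\eta$, whatever its threshold. The total is at most $\sqrt T+3\eta T\le CT\gamma$. $\square$

### 4.2 A Matching Lower Bound

The exponent $1/\varepsilon^2$ above came from the number of heavy components in an arm. We now show that an instance can really hide a good arm among that many components. Both of our lower bounds follow the usual hidden-arm plan (see, e.g., Chen, Han and Wang, 2021), summarized in the next lemma and proved in the appendix.

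**Lemma 7.** *Fix a threshold and a distribution $P_0$ on feedback values. Suppose a random instance comes with a set $\mathcal G$ of arms such that:*

1. *each fixed arm belongs to $\mathcal G$ with probability at most $1/(4T)$;*
2. *the feedback of each arm outside $\mathcal G$ is within total variation distance $1/(4T)$ of $P_0$;*
3. *each arm outside $\mathcal G$ is suboptimal by at least $g$.*

*Then every learner has regret at least $gT/2$ on some instance.*

**Theorem 4.** *Let $2\le T\le2^{d/2-3}$. There is a chain with at most $d$ edges on which every learner with uncensored feedback has regret at least $T\gamma(d,T)/C$ for some instance. The threshold is constant, and the edges take finitely many integer values.*

*Proof.* We use the classical fact that convolution has no cancellation law (Feller, 1971, Chapter XV). Let $p$ be the distribution on $\mathbb Z$ proportional to

$$\Big(\frac{\sin(\pi x/8)}{\pi x/8}\Big)^4.$$

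It is symmetric and has finite variance. The displayed function is the characteristic function of a sum of four independent uniforms on $[-\pi/8,\pi/8]$. Hence, on $[-\pi,\pi]$, $\hat p$ is proportional to the density of that sum. In particular $\hat p\ge0$, and $\hat p(\theta)=0$ for $\pi/2\le|\theta|\le\pi$.

Let $p'(x)=(-1)^xp(x)$, whose transform is $\hat p(\theta+\pi)$. Then $p'$ has total mass zero and $p*p'=0$. Also $p+p'$ is a probability distribution.

Take a chain of $n$ stages with $q$ parallel edges each, and choose a route $A^*$ uniformly. Give its edges distribution $p+p'$ and all other edges distribution $p$. Every route other than $A^*$ then has distribution exactly $p^{*n}$. The route $A^*$ has distribution $p^{*n}(x)+(-1)^xp^{*n}(x)$.

The second summand is symmetric and has total mass zero. At threshold zero, the advantage of $A^*$ is therefore $g=p^{*n}(0)/2$. Since $\hat p\ge0$, the largest atom of $p^{*n}$ is at zero. Chebyshev's inequality puts mass at least $3/4$ on $O(\sqrt n)$ integers, so $g\ge1/(C\sqrt n)$.

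Clip the edge values to a range large enough that each route's distribution changes by at most $\min\{1/(4T),g/4\}$ in total variation. If $q^n\ge4T$, Lemma 7 with $\mathcal G=\{A^*\}$ and $P_0=p^{*n}$ gives regret at least $gT/4$.

Finally, choose

$$t=\lceil\log_2(4T)\rceil\le d/2,\qquad q=\lfloor d/t\rfloor\ge2,\qquad n=\lceil t/\log_2q\rceil\le t.$$

Then $nq\le d$ and $q^n\ge4T$. Since $t\le6\log T$, we have $2+d/\log T\le10q\le q^5$. Hence $n\le31/\gamma(d,T)^2$, which proves the theorem. $\square$

Theorems 3 and 4 give the minimax rate $\Theta(T\gamma(d,T))$ in the stated range. They also show that the exponent in Theorem 2 has the right order. An estimator with that guarantee using $T_0$ pulls yields regret at most $4\eta T$ for all $T\ge T_0/\eta$. For any sufficiently small fixed $\eta$ and all large $d$, Theorem 4 therefore forces $T_0\ge d^{\Omega(1/\eta^2)}$.

## 5 Censored Feedback: A Linear Lower Bound

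Under censoring, even a constant advantage can remain hidden for exponentially many rounds. The reason is that shifting a geometric tail has the same effect as rescaling it. An edge that is usually slightly worse, but occasionally far better, can thus leave the observed failures almost exactly unchanged.

**Theorem 5.** *Let $d\ge16\log(4T)+9$. There is a chain with at most $d$ edges on which every learner with censored feedback has regret at least $T/32$ for some instance. The threshold is constant, and the edge values are integers of size $O(\log^2(4T))$.*

*Proof.* Let $n=4\lceil2\log(4T)\rceil$ and $\beta=2^{-4/n}$. The chain consists of one common edge followed by $n$ stages of two parallel edges, so it has $2n+1\le d$ edges. Choose a route $A^*$ uniformly, and assign values as follows.

- The common edge has value $-Z$, where $Z\in\{0,\dots,n^2\}$ and $\Pr(Z\ge y)=\beta^y$ on this range.
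- The other $n$ edges of $A^*$ are *special*. Each has value $-1$ with probability $\beta$, and value $n^2+n$ otherwise.
- All remaining edges have value zero.

Set the threshold to $1-3n/4$. A total is then observed exactly when it is at most $-3n/4$.

Consider a route with $k$ special edges and total $X$. If any special edge takes its large value, the route succeeds. Hence, for $k\le3n/4$ and integers $3n/4\le y\le n^2$,

$$\Pr(X\le-y)=\beta^k\Pr(Z\ge y-k)=\beta^y .$$

This does not depend on $k$. The feedback distributions of these routes can therefore differ only on values at most $-n^2$. Those values have probability $\beta^{n^2}=2^{-4n}\le1/(4T)$.

Each such route fails with probability $\beta^{3n/4}=1/8$. The route $A^*$ fails exactly when all its special edges equal $-1$, which has probability $\beta^n=1/16$.

Let $\mathcal G$ contain the routes with more than $3n/4$ special edges. By Hoeffding's inequality, a fixed route belongs to $\mathcal G$ with probability at most $e^{-n/8}\le1/(4T)$. Apply Lemma 7 with $g=1/16$, taking $P_0$ to be the feedback distribution for $k=0$. $\square$

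In both lower bounds, all routes have the same number of edges and all values are bounded. Subtracting a constant from every edge and adjusting the threshold therefore turns them into routing problems with nonnegative delays.

Two questions remain open. The first is whether the guarantee of Theorem 2 can be attained in polynomial time, at fixed accuracy, for routes in an acyclic network. The second is which shape restrictions on the components make polynomially many censored observations sufficient.

## A Omitted Proofs

*Proof of Lemma 3.* This is the standard smoothing argument (Feller, 1971, Chapter XVI). Let $\kappa_w$ have density $(1-\cos bx)/(\pi bx^2)$, where $b=12/w$. Its transform is $(1-|\theta|/b)_+$. Its mass outside $[-w/2,w/2]$ is at most $8/(\pi bw)<1/4$.

Let $f$ be the difference of the distribution functions of $\lambda$ and $\lambda'$, and let $\eta=\sup|f|$. Fix any $x$. By monotonicity of the distribution function of $\lambda'$, one of $f,-f$ is at least $|f(x)|-Q(\lambda;w)$ throughout one of the intervals $[x-w,x]$ and $[x,x+w]$. Evaluating $f*\kappa_w$ at the midpoint of that interval gives

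$$\|(\lambda-\lambda')*\kappa_w\|\ge\tfrac34|f(x)|-Q(\lambda;w)-\tfrac14\eta .$$

Take the supremum over $x$ and use $\|\lambda-\lambda'\|\le2\eta$. $\square$

*Proof of Lemma 4.* There are $2^{4p^2}$ subsets of the indices. Their sums take at most $(8p^2+1)^p<2^{4p^2}$ values. Subtract two equal sums. $\square$

*Proof of Lemma 5.* Let $\bar\mu$ be the instance of (3) with $q=\lceil d/\varepsilon\rceil$. Let $\ell(A)$ be the least length of a closed interval with $\bar\mu_A$-mass at least $3\varepsilon$. If $\ell(A)=0$, set $w(A)=0$. Otherwise let $w(A)$ be the number $2^i$, $i\in\mathbb Z$, with $w(A)<\ell(A)\le2w(A)$. Both concentration bounds follow from $\|\bar\mu_A-\mu_A\|\le\varepsilon$.

We count the scales using a form of Goemans's lemma on geometric sequences of signed sums (see Radzik, 1998). List the $p=dq$ atoms of the components of $\bar\mu$ in a vector $x$. Each $\ell(A)$ is a difference of two atoms of $\bar\mu_A$, so it equals $k\cdot x$ for some $k\in\{-1,0,1\}^p$.

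Suppose there were $8p^2$ distinct positive scales. Taking every other one gives $4p^2$ positive values of $\ell(A)$, each more than twice the preceding one. No nontrivial combination of these values with coefficients in $\{-1,0,1\}$ is zero. This contradicts Lemma 4, applied to their vectors $k$. Including zero, there are therefore at most $8p^2=L$ scales. $\square$

*Proof of Lemma 7.* Run the learner on independent feedback drawn from $P_0$. This simulated run is independent of the instance, so it pulls an arm of $\mathcal G$ with probability at most $1/4$.

Couple the real run to it, using the same internal randomness. On each round where the histories agree and the chosen arm is outside $\mathcal G$, couple the feedback to agree except with probability $1/(4T)$. The probability of any such disagreement is at most $1/4$. Hence, with probability at least $1/2$, the real run avoids $\mathcal G$ throughout and incurs regret at least $gT$. Averaging over the instance proves the lemma. $\square$
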